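\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Bi-$s^*$-concavity in every direction]{Bi-$s^*$-concavity in every direction:\\
a sharp bound on the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributions on $\RR^d$ all of whose one-dimensional projections are
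non-degenerate and bi-$s^*$-concave, where $s^*=1/N\in(0,1]$. Borell's $s^*$-concave
measures satisfy $d\le N$. For our larger class we prove that
$$
d\le N(N+2),
$$
with equality if and only if $N$ is an integer and the distribution is affinely
equivalent to that of the orthogonal projector onto a uniformly distributed line in
$\CC^{N+1}$. Under central symmetry the bound becomes $(N+1)(N+2)/2$, which is also
attained for every integer $N$. Thus the largest index available in dimension $d$ is
asymptotic to $d^{-1/2}$, and this remains true for distributions with a density.
Sharp lower bounds for Cs\"org\H{o}--R\'ev\'esz constants of projections follow.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction: the bi-$s^*$-concave class}
\label{sec:intro}

\citet{LW} embedded the bi-log-concave distribution functions of \citet{DKW} in a
scale of classes indexed by $s^*\le1$; the theory was developed further by \citet{LMW}.
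This paper concerns the positive part of the scale. Throughout,
$$
0<s^*\le1,\qquad N\equiv 1/s^*,
$$
and $N$ need not be an integer.

For a distribution function $F$ put $\bar F\equiv1-F$ and
$J(F)\equiv\{x:0<F(x)<1\}$. Call $F$ non-degenerate when $J(F)$ is non-empty, and
then write $a$ and $b$ for the endpoints of $J(F)$. Such an $F$ is
{\sl bi-$s^*$-concave} if $F^{s^*}$ is concave on $(a,\infty)$ and $\bar F^{s^*}$ is
concave on $(-\infty,b)$. The classes shrink as $s^*$ increases. Both endpoints are
finite, since a bounded concave function on $\RR$ is constant. We will use the
following description \citep[Theorem 2 and Proposition 2]{LW}.

\begin{theorem}[Laha and Wellner, 2017]
\label{thm:LW}
A non-degenerate $F$ is bi-$s^*$-concave if and only if it is continuous and has on
$J(F)$ a bounded, positive, locally Lipschitz derivative $f$ with
\begin{equation}
\label{eq:LW}
-(1-s^*)\frac{f^2}{\bar F}\le f'\le(1-s^*)\frac{f^2}{F}\qquad\text{a.e.}
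\end{equation}
This is the case, with $s^*=s/(1+s)$, whenever $f$ is $s$-concave for some $s>0$,
that is, whenever $f^s$ is concave on $J(F)$.
\end{theorem}

\section{Questions and extensions: bi-$s^*$-concavity in every direction}
\label{sec:questions}

Laha and Wellner asked for a multivariate version of their class. For $s^*=0$,
\citet[Definition 11]{Saumard} proposed imposing the condition on every projection.
We do the same for positive indices.

\begin{definition}
For a random vector $X$ in $\RR^d$, let $F_\theta$ be the distribution function of
$\ip{\theta}{X}$. We write $X\in\PP_{s^*}(d)$ if $F_\theta$ is non-degenerate and
bi-$s^*$-concave for every $\theta\ne0$. We call $X$ {\sl symmetric} if $X$ and $-X$
have the same law.
\end{definition}

A surjective affine map $\RR^d\to\RR^k$ carries $\PP_{s^*}(d)$ into $\PP_{s^*}(k)$.
In particular the definition makes sense in any $d$-dimensional real affine space.

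With an index $s^*\le0$, Gaussian vectors would qualify in every dimension. At the
other end, $s^*=1$ means that all projections are uniform. By Archimedes' theorem this
happens for the sphere in $\RR^3$, but for $d\ge4$ no distribution has the same uniform
projection in all directions; see \citet{Schwarz}, and \citet[Section 4.2]{CS} for a
related obstruction when the projected densities are bounded below. Three questions
arise about the range in between.

\begin{question}
How large can $d$ be if $\PP_{s^*}(d)$ is non-empty?
\end{question}
\begin{question}
Does the answer change if $X$ must be symmetric, or must have a density?
\end{question}
\begin{question}
Which distributions are extremal?
\end{question}

Section~\ref{sec:bound} gives bounds, with and without symmetry, that are attained for
every integer $N$. Section~\ref{sec:density} treats densities. Our main result,
Theorem~\ref{thm:char} in Section~\ref{sec:equality}, shows that only one distribution
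attains the general bound, up to affine maps. We have not found these questions
treated elsewhere for $0<s^*<1$. The closest result is the theorem of \citet{Borell}
recalled in the first example.

\begin{example}[Concave measures]
\label{ex:borell}
If a probability measure $\mu$ on $\RR^d$ is not carried by a hyperplane and satisfies
$$
\mu((1-t)A+tB)^{s^*}\ge(1-t)\mu(A)^{s^*}+t\mu(B)^{s^*},\qquad 0<t<1,
$$
for all compact sets of positive measure, then $d\le N$ \citep{Borell}. The class
$\PP_{s^*}(d)$ asks for this inequality only when $A$ is a half-space and $B$ is a
translate of $A$. In particular, by the Brunn--Minkowski inequality, a non-constant
affine function of a uniform point in an $N$-dimensional convex body is
bi-$s^*$-concave.
\end{example}

\begin{example}[Spheres]
\label{ex:sphere}
The uniform distribution on the unit sphere of $\RR^d$, $d\ge3$, has marginal density
proportional to $(1-x^2)^{(d-3)/2}$. This is the family in Example 4 of \citet{LW},
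with $s^*=2/(d-1)$. Thus $d=2N+1$ is possible.
\end{example}

In the next two examples $N$ is an integer and the dimension is quadratic in $N$.

\begin{example}[Complex lines]
\label{ex:lines}
Let $\zeta$ be uniform on the unit sphere of $\CC^{N+1}$, and let
$$
Y_N\equiv\zeta\zeta^\dagger
$$
be the orthogonal projector onto $\CC\zeta$. It takes values in the Hermitian matrices
of trace one, a real affine space of dimension $N(N+2)$. A non-constant affine function
on this space has the form $\tr(A\,\cdot)$, with $A$ Hermitian and not scalar. By
unitary invariance $\tr(AY_N)$ has the law of $\sum_i\lambda_i|\zeta_i|^2$, where the
$\lambda_i$ are the eigenvalues of $A$. The vector $(|\zeta_i|^2)_i$ is uniform on an
$N$-dimensional simplex. Hence $Y_N\in\PP_{s^*}(N(N+2))$ by Example~\ref{ex:borell}.
For $N=1$ we recover the sphere in $\RR^3$.
\end{example}

\begin{example}[Oriented planes]
\label{ex:planes}
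Let $g,h$ be independent standard Gaussian vectors in $\RR^{N+2}$, let $\rho$ be the
area of the parallelogram they span, and put
$$
X_N\equiv(gh^T-hg^T)/\rho .
$$
Then $X_N$ and $-X_N$ have the same law on the space of antisymmetric matrices, which
has dimension $(N+1)(N+2)/2$. By Gram--Schmidt, $\rho$ is independent of $X_N$ and is a
product of independent $\chi_{N+2}$ and $\chi_{N+1}$ variables. The duplication formula
for the gamma function then shows that $\rho\sim\mathrm{Gamma}(N+1)$.

Let $\ell\neq0$ be a linear functional. Then $\rho\,\ell(X_N)=g^TAh$ for an
antisymmetric $A\ne0$. Reducing $A$ to $2\times2$ blocks, we see that this variable has
the law of $\sum_{i\le m}\lambda_i\xi_i$, where $m=\lfloor N/2\rfloor+1\le N$, the
$\lambda_i$ are not all zero, and the $\xi_i=g_{2i-1}h_{2i}-g_{2i}h_{2i-1}$ are
independent with density $e^{-|x|}/2$.

Now let $U$ be uniform on the unit ball of $\ell_1^N$ and independent of $\rho$. The
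density of $\rho U$ is proportional to
$\int_{\|x\|_1}^\infty e^{-t}dt=e^{-\|x\|_1}$. So $\rho\,\ell(X_N)$ and
$\rho\sum_{i\le m}\lambda_iU_i$ have the same law. After cancelling the moments of
$\rho$, the bounded variables $\ell(X_N)$ and $\sum_{i\le m}\lambda_iU_i$ have the same
moments, hence the same law. By Example~\ref{ex:borell},
$X_N\in\PP_{s^*}((N+1)(N+2)/2)$.
\end{example}

\begin{remark}
The projections of $Y_N$ are well known: they are the B-splines that occur as numerical
shadows of Hermitian matrices \citep{Dunkl,GS}. Both examples are coadjoint orbits, for
which concavity properties of this kind appear in \citet{Okounkov}. What is new here is
their extremality among all distributions.
\end{remark}

\section{Bi-$s^*$-concavity of all projections implies $d\le N(N+2)$}
\label{sec:bound}

Let $B\sim\mathrm{Beta}(1,N)$, so that $P(B>t)=(1-t)^N$ for $0\le t\le1$. Its
standardized version and the right endpoint of that version are
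\begin{equation}
\label{eq:Z0}
Z_0\equiv\sqrt{\frac{N+2}{N}}\,\bigl((N+1)B-1\bigr),\qquad R\equiv\sqrt{N(N+2)} .
\end{equation}

\begin{proposition}
\label{prop:one}
Let $Z$ have mean $0$, variance $1$ and a bi-$s^*$-concave distribution function $F$.
Then $b\le R$ and $EZ^3\le EZ_0^3$. Both inequalities are strict unless $Z$ has the law
of $Z_0$.
\end{proposition}

\begin{proposition}
\label{prop:sym}
Let $Z$ be symmetric with a continuous distribution function $F$, and let
$\bar F^{s^*}$ be concave on $[0,b)$. Then $b<\infty$ and
$$
b^2\le\tfrac12(N+1)(N+2)\,EZ^2,
$$
with equality only if $\bar F(z)=\frac12(1-z/b)^N$ on $[0,b]$.
\end{proposition}

\begin{remark}
For marginals of $N$-dimensional convex bodies, $b\le R$ is the circumradius bound of
\citet[Theorem 4.1]{KLS}. For a version of Proposition~\ref{prop:sym} with $s$-concave
densities see, e.g., \citet[Lemma 2.1]{Ji}. The crossing argument below, and its use for
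comparing skewness, are classical \citep{KN,vanZwet}.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
The distribution function $F_0$ of $Z_0$ satisfies $\bar F_0^{s^*}=\min\{1,\ell_+\}$,
where $\ell$ is affine and decreasing and $\ell(R)=0$. The function
$D\equiv\bar F-\bar F_0$ is continuous with compact support, and
$$
\int D\,dz=\int zD\,dz=0,\qquad EZ^3-EZ_0^3=3\int z^2D\,dz .
$$
Suppose that $D\not\equiv0$. By concavity,
$$
\{D>0\}=\{z<b:\ \bar F^{s^*}(z)-\ell(z)>0\}
$$
is an interval $(\alpha,\beta)$, and it is bounded and non-empty. Hence
$\int z^2D=\int(z-\alpha)(z-\beta)D<0$.

If $b\ge R$, the concave function $\bar F^{s^*}-\ell$ on $(-\infty,b]$ is non-negative
at $b$, so $\beta=b$. Moreover $D=0$ on $[b,\infty)$. Then $(z-\alpha)D\ge0$ everywhere,
strictly on $(\alpha,b)$. This contradicts $\int(z-\alpha)D=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sym}]
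A positive concave function on $[0,\infty)$ cannot tend to zero, so $b<\infty$.
Comparing $\bar F^{s^*}$ with its chord gives $\bar F(z)\ge\frac12(1-z/b)^N$ on $[0,b]$.
Substitute this in $EZ^2=4\int_0^bz\bar F(z)\,dz$.
\end{proof}

\begin{theorem}
\label{thm:bound}
Let $X\in\PP_{s^*}(d)$.\\
(i) \ We have $d\le N(N+2)$.\\
(ii) \ If $X$ is symmetric, then $d\le(N+1)(N+2)/2$.\\
In each case, equality holds for some $X$ if and only if $N$ is an integer.
\end{theorem}

\begin{proof}
The vector $X$ is bounded and has a non-singular covariance matrix. We may therefore
take it to be {\sl isotropic}: $EX=0$ and $EXX^T=I$. If $x\ne0$ is in the support of
$X$, the right endpoint of $\ip{x/|x|}{X}$ is at least $|x|$. Thus $|x|^2\le N(N+2)$ by
Proposition~\ref{prop:one}, and $|x|^2\le(N+1)(N+2)/2$ in the symmetric case by
Proposition~\ref{prop:sym}. Since $E|X|^2=d$, both bounds follow.

Examples~\ref{ex:lines} and~\ref{ex:planes} give equality for integer $N$. Conversely,
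equality in either bound forces $|x|^2=d$ for every $x$ in the support. The equality
cases of the two propositions then give
$$
P(|X-x|\le\rho)=P\bigl(\ip{x}{X}\ge d-\rho^2/2\bigr)=c\rho^{2N}
$$
for all such $x$ and all small $\rho$, with a constant $c>0$. Marstrand's theorem
\citep[Theorem 14.10]{Mattila} says that if a Radon measure $\mu$ on $\RR^d$ has a
positive finite limit $\lim_{\rho\downarrow0}\rho^{-\alpha}\mu\{z:|z-x|\le\rho\}$ for
all $x$ in a set of positive measure, then $\alpha$ is an integer. So $N$ is rational.
It is also a root of the monic integer polynomial $t^2+2t-d$ or $t^2+3t+2-2d$, and
hence is an integer.
\end{proof}

\section{Requiring a density does not lower the best index}
\label{sec:density}

The laws in Examples~\ref{ex:sphere}--\ref{ex:planes} are singular, whereas Borell's
measures have densities. This is not the source of the gap between $N$ and $N(N+2)$.

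\begin{theorem}
\label{thm:density}
If $X\in\PP_{s^*}(d)$ and $0<t^*<s^*$, then there is an $X'\in\PP_{t^*}(d)$ with a
Lebesgue density on $\RR^d$. If $X$ is symmetric, $X'$ can be taken symmetric.
\end{theorem}

The proof is in the Appendix. Let $s^*_d$ be the supremum of the indices for which
$\PP_{s^*}(d)$ is non-empty.

\begin{corollary}
\label{cor:index}
For $d\ge3$,
$$
\sqrt{d+1}-1\le 1/s^*_d\le\bigl\lceil\sqrt{d+1}-1\bigr\rceil .
$$
For symmetric vectors the same holds with $(\sqrt{8d+1}-3)/2$ in place of
$\sqrt{d+1}-1$. Neither supremum changes if only vectors with a density are allowed.
\end{corollary}

\begin{proof}
The lower bounds restate Theorem~\ref{thm:bound}. For the upper bounds, project
Example~\ref{ex:lines} or~\ref{ex:planes} onto $\RR^d$. The last assertion follows from
Theorem~\ref{thm:density}.
\end{proof}

\section{The case of equality}
\label{sec:equality}

\subsection{Characterization theorem, extremal dimension}

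In dimension $N(N+2)$ the shape constraint determines the distribution.

\begin{theorem}
\label{thm:char}
Let $d=N(N+2)$, and let $X$ be a random vector in $\RR^d$ that is not carried by a
hyperplane. The following are equivalent.\\
(i) \ $X\in\PP_{s^*}(d)$.\\
(ii) \ For each $\theta\ne0$, $\ip{\theta}{X}$ has an $s$-concave density with
$s=1/(N-1)$ (a uniform density if $N=1$).\\
(iii) \ $N$ is an integer, and each $\ip{\theta}{X}$ has the law of an affine function
of a uniform point in an $N$-dimensional simplex.\\
(iv) \ $N$ is an integer, and a bijective affine image of $X$ has the law of $Y_N$.
\end{theorem}

To get from (i) to (iv) we will recover the product $(AA'+A'A)/2$ of Hermitian matrices
from the third moments of $X$. A {\sl Euclidean Jordan algebra} is a finite-dimensional
real inner product space with a commutative bilinear product $\circ$ and a unit $e$,
such that each operator $L_v:w\mapsto v\circ w$ is self-adjoint and commutes with
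$L_{v\circ v}$. An idempotent $y\neq0$ is {\sl primitive} if $\ker(L_y-I)=\RR y$. We
need the following parts of the Jordan--von Neumann--Wigner theory
\citep[Chapters III--V]{FK}.

\begin{itemize}
\item[(J1)] Such an algebra is an orthogonal direct sum of simple ideals, and each
primitive idempotent lies in one of them.
\item[(J2)] In a simple algebra the inner product is a multiple of the trace form
$\tr(v\circ w)$. Primitive idempotents have trace $1$, and $\tr e$ is a positive
integer, the rank.
\item[(J3)] A simple algebra of rank $r$ and dimension $r^2$ is isomorphic to the
algebra of $r\times r$ complex Hermitian matrices. There the primitive idempotents are
the orthogonal projectors of rank one.
\end{itemize}

\begin{remark}
Defining a product by a third-order tensor is the method of the Koecher--Vinberg theorem
on symmetric cones \citep[Chapter III]{FK}. That theorem starts from a transitive group,
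which is not available here. In Step 4 below, the reflections are the Miyamoto
involutions of \citet{HRS}, and the passage through derivations to the Jordan identity
follows an idea of \citet{Desmet}; see also \citet{GSS}. The end of Step 5 is the
equality case of the bound of \citet{Welch}.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:char}}

Example~\ref{ex:lines} shows that (iv) implies (iii). Brunn's theorem on parallel
sections of a convex body shows that (iii) implies (ii), and Theorem~\ref{thm:LW} shows
that (ii) implies (i). We now assume (i) and prove (iv).

\medskip\noindent
{\bf Step 1: normalization.}
Take $X$ isotropic. As in the proof of Theorem~\ref{thm:bound}, every $x$ in its support
has $|x|=R$, and $\ip{x/R}{X}$ has the law of $Z_0$. Put $r\equiv N+1$ and
$V\equiv\RR\oplus\RR^d$, so that $\dim V=r^2$. Define
$$
Y\equiv\Bigl(\frac1{\sqrt r},\ \frac{X}{\sqrt{r(r+1)}}\Bigr),\qquad
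e\equiv(\sqrt r,0),\qquad \tau(v)\equiv\ip{e}{v}.
$$
The support $S$ of $Y$ spans $V$. For $y\in S$ we have $|y|=\tau(y)=1$, and
\eqref{eq:Z0} gives
\begin{equation}
\label{eq:beta}
\ip{y}{Y}\sim\mathrm{Beta}(1,N),\qquad
P(|Y-y|\le\rho)=(\rho^2/2)^N\quad(0\le\rho\le\sqrt2).
\end{equation}
Also $\tau(e)=r$, and isotropy becomes
\begin{equation}
\label{eq:second}
r(r+1)\,E\ip{v}{Y}\ip{w}{Y}=\ip{v}{w}+\tau(v)\tau(w).
\end{equation}

\medskip\noindent
{\bf Step 2: a product for which $S$ consists of idempotents.}
Define a symmetric trilinear form $T$ on $V$ by
\begin{equation}
\label{eq:third}
\begin{aligned}
&r(r+1)(r+2)\,E\ip{p}{Y}\ip{v}{Y}\ip{w}{Y}\\
&\quad=2T(p,v,w)+\tau(p)\ip{v}{w}+\tau(v)\ip{p}{w}+\tau(w)\ip{p}{v}
+\tau(p)\tau(v)\tau(w),
\end{aligned}
\end{equation}
and a commutative product by $\ip{p\circ v}{w}=T(p,v,w)$. Each $L_p$ is self-adjoint.
Taking $p=e$ in \eqref{eq:third} and using \eqref{eq:second} gives
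$T(e,v,w)=\ip{v}{w}$. So $e$ is a unit.

For $v=(0,\theta)\in e^\perp$, the value $T(v,v,v)$ is a fixed positive multiple of
$E\ip{\theta}{X}^3$. Let $y\in S$ and $\bar y\equiv y-e/r\in e^\perp$. By
Proposition~\ref{prop:one} and Step 1, $\bar y/|\bar y|$ maximizes $T(v,v,v)$ on the
unit sphere of $e^\perp$. Hence $T(\bar y,\bar y,w)=0$ whenever $w$ is orthogonal to $e$
and $y$. It follows that $y\circ y=\alpha y+\beta e$ for some scalars $\alpha,\beta$.

Since $EB^3=6/(r(r+1)(r+2))$, equations \eqref{eq:beta} and \eqref{eq:third} give
$T(y,y,y)=1$. Also $T(y,y,e)=|y|^2=1$. So $\alpha+\beta=1=\alpha+r\beta$, and therefore
\begin{equation}
\label{eq:idem}
y\circ y=y\qquad\text{for all }y\in S.
\end{equation}

\medskip\noindent
{\bf Step 3: the spectrum of $L_y$.}
We compute the mean of $\tr L_Y^2$ and match it with a pointwise lower bound. Let
$(e_i)$ be an orthonormal basis of $V$, and put
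$$
\|T\|^2\equiv\sum_{i,j,k}T(e_i,e_j,e_k)^2=\sum_i\tr L_{e_i}^2 .
$$
Take the tensor inner product of \eqref{eq:third} with $T$. Since $T(Y,Y,Y)=1$,
$\tr L_e=r^2$ and $T(e,e,e)=r$, we obtain
$$
r(r+1)(r+2)=2\|T\|^2+3r^2+r .
$$
Thus $\|T\|^2=(r^3+r)/2$, and by \eqref{eq:second},
\begin{equation}
\label{eq:trace}
E\tr L_Y^2=\frac{\|T\|^2+\tr L_e^2}{r(r+1)}=\frac{r+1}{2}=1+\frac N2 .
\end{equation}

We do not yet know that $S$ is a manifold. As a substitute for the tangent space at
$y\in S$, let $U_y$ be the linear span of all limits of
$$
\frac{z_n-z_n'}{|z_n-z_n'|},\qquad z_n,z_n'\in S,\quad z_n\ne z_n',\quad z_n,z_n'\to y .
$$
This space has three properties.

(a) {\sl If a polynomial map vanishes on $S$, its derivative at $y$ vanishes on $U_y$.}
This follows from the mean value theorem and the continuity of the derivative.

(b) {\sl $L_yu=u/2$ for $u\in U_y$.} Apply (a) to \eqref{eq:idem}.

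(c) {\sl $\dim U_y\ge2N$.} Let $\Pi$ be the orthogonal projection onto $U_y$. There is a
ball $O$ centered at $y$ such that $|\Pi(z-z')|\ge|z-z'|/2$ for $z,z'\in S\cap O$.
Otherwise, by compactness, some unit vector $u\in U_y$ would have $|\Pi u|\le1/2$.
Hence, for small $\rho$, a maximal $\rho$-separated subset of $S\cap O$ has at most
$C\rho^{-\dim U_y}$ points. The balls of radius $\rho$ around these points cover
$S\cap O$, so \eqref{eq:beta} gives
$$
0<P(Y\in O)\le C\rho^{2N-\dim U_y}.
$$
Letting $\rho\downarrow0$ proves (c).

The self-adjoint operator $L_y$ has eigenvalue $1$ on $\RR y$ and $1/2$ on $U_y$. So
$$
\tr L_y^2\ge1+\tfrac14\dim U_y\ge1+N/2\qquad\text{for all }y\in S .
$$
By \eqref{eq:trace} and the continuity of $y\mapsto\tr L_y^2$, equality holds at every
point of $S$. All remaining eigenvalues therefore vanish. Writing $V_\lambda$ for the
eigenspaces of $L_y$, we have shown that
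\begin{equation}
\label{eq:peirce}
V=V_1\oplus V_{1/2}\oplus V_0,\qquad V_1=\RR y,\qquad V_{1/2}=U_y .
\end{equation}

\medskip\noindent
{\bf Step 4: the Jordan identity.}
By \eqref{eq:peirce}, $(2L_y^2-L_y)v=\ip{y}{v}\,y$ for all $y\in S$ and $v\in V$. Fix
$y\in S$ and $u\in V_{1/2}$. By (a) we may differentiate this identity at $y$ in the
direction $u$. For $v\in V_\lambda$ and $w\in V_\nu$ the result is
$$
(2\lambda+2\nu-1)\,T(u,v,w)=\ip{y}{v}\ip{u}{w}+\ip{u}{v}\ip{y}{w}.
$$
Thus $T(u,v,w)=0$ if $\lambda=\nu=1/2$, and also if $\lambda,\nu\in\{0,1\}$. In words:
\begin{equation}
\label{eq:parity}
T\text{ vanishes on three eigenvectors if an odd number of them lie in }V_{1/2}.
\end{equation}
The operator $\sigma_y\equiv I-8L_y+8L_y^2$ equals $-I$ on $V_{1/2}$ and $I$ on
$V_1\oplus V_0$. Hence
$$
T(\sigma_yp,\sigma_yv,\sigma_yw)=T(p,v,w)\qquad(y\in S;\ p,v,w\in V).
$$
Differentiate this identity too in the direction $u$, and then replace $p,v,w$ by their
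images under $\sigma_y$. We find that $D\equiv8(L_yL_u+L_uL_y-L_u)\sigma_y$ satisfies
\begin{equation}
\label{eq:der}
T(Dp,v,w)+T(p,Dv,w)+T(p,v,Dw)=0\qquad(p,v,w\in V).
\end{equation}
For $v\in V_\lambda$, $w\in V_\nu$ and $p\in V$,
\begin{align*}
\ip{Dv}{w}&=8(1-8\lambda+8\lambda^2)(\lambda+\nu-1)\,T(u,v,w),\\
\ip{[L_y,L_p]v}{w}&=(\nu-\lambda)\,T(p,v,w).
\end{align*}
By \eqref{eq:parity}, $T(u,v,w)$ can be non-zero only if exactly one of $\lambda,\nu$
is $1/2$. In that case the coefficient in the first line is $-8(\nu-\lambda)$. So
$D=-8[L_y,L_u]$.

If instead $p\in V_1\oplus V_0$, then $[L_y,L_p]=0$. Indeed, let $\lambda\ne\nu$. If one
of them is $1/2$, then $T(p,v,w)=0$ by \eqref{eq:parity}. In the remaining case we may
take $v=y$ and $w\in V_0$, and then $T(p,y,w)=\ip{p}{L_yw}=0$.

Consequently $[L_y,L_p]$ satisfies \eqref{eq:der} for all $y\in S$ and $p\in V$. Since
$S$ spans $V$, so does $[L_v,L_p]$ for all $v,p\in V$. These commutators are
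skew-adjoint, so \eqref{eq:der} says that they are derivations of the product. In
particular, with $v^2\equiv v\circ v$ and $v^3\equiv v\circ v^2$,
$$
[L_v,L_p]\,v^2=2\,v\circ\bigl([L_v,L_p]\,v\bigr).
$$
The left side is $(L_vL_{v^2}-L_{v^3})p$ and the right side is $2(L_v^3-L_vL_{v^2})p$.
Therefore
$$
3L_vL_{v^2}=2L_v^3+L_{v^3}.
$$
The right side is self-adjoint, so $L_v$ commutes with $L_{v^2}$. Thus $V$ is a
Euclidean Jordan algebra.

\medskip\noindent
{\bf Step 5: identification of the algebra and of the law.}
By \eqref{eq:idem} and \eqref{eq:peirce}, the points of $S$ are primitive idempotents.
Fix $y\in S$. Since $\ip{y}{Y}\ne0$ almost surely, (J1) shows that $Y$ lies almost
surely in the simple ideal containing $y$. As $S$ spans $V$, the algebra is simple.

Since $|y|=1$, (J2) shows that the inner product is the trace form and that the rank is
$|e|^2=r$. In particular $N=r-1$ is an integer. By (J3) we may identify $V$ with the
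Hermitian matrices of order $N+1$, and $Y$ with a random projector of rank one.

For $k\ge1$, $M_k\equiv EY^{\otimes k}$ is a positive semidefinite operator of trace one,
carried by the symmetric tensors in $(\CC^{N+1})^{\otimes k}$. That subspace has
dimension $\binom{N+k}{k}$. If $Y'$ is an independent copy of $Y$, then by
\eqref{eq:beta},
$$
\tr M_k^2=E\ip{Y}{Y'}^k=EB^k=\binom{N+k}{k}^{-1}.
$$
This is equality in the Cauchy--Schwarz inequality for the eigenvalues of $M_k$. So
$M_k$ is $\binom{N+k}{k}^{-1}$ times the projector onto the symmetric tensors. The same
argument applies to $Y_N$. Hence the bounded random matrices $Y$ and $Y_N$ have the same
moments of all orders, and so the same law. Finally, the map taking $X$ to $Y$ is an
affine bijection from $\RR^d$ onto $\{\tau=1\}$, the matrices of trace one. This proves
(iv). \hfill$\Box$

\section{A consequence for the Cs\"org\H{o}--R\'ev\'esz constants}
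\label{sec:CR}

Suppose that $F$ is continuous and has a positive, locally Lipschitz derivative $f$ on
$J(F)$. Two versions of the constant of \citet{CR}, used by \citet{LW} and \citet{LMW}
respectively, are
$$
\tilde\gamma(F)\equiv\operatorname*{ess\,sup}_{J(F)}\frac{\min\{F,\bar F\}\,|f'|}{f^2},
\qquad
\bar\gamma(F)\equiv\operatorname*{ess\,sup}_{J(F)}\frac{\max\{Ff',-\bar Ff'\}}{f^2}.
$$
For all other $F$ set both equal to $\infty$. Then
$0\le\tilde\gamma\le\bar\gamma$, and both constants equal $1$ for a normal law. In high
dimensions no distribution can do much better than this in all directions.

\begin{corollary}
\label{cor:CR}
For every random vector $X$ in $\RR^d$, $d\ge3$,
$$
\sup_{\theta\ne0}\bar\gamma(F_\theta)\ge1-\frac{1}{\sqrt{d+1}-1}.
$$
Equality holds if and only if $d=N(N+2)$ for an integer $N$ and $X$ is affinely
equivalent in law to $Y_N$. If $X$ is symmetric, then
$$
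\sup_{\theta\ne0}\tilde\gamma(F_\theta)\ge1-\frac{2}{\sqrt{8d+1}-3},
$$
with equality for the vectors $X_N$ of Example~\ref{ex:planes}.
\end{corollary}

\begin{proof}
If the first supremum is less than $1$, write it as $1-s^*$. Then every $F_\theta$
satisfies \eqref{eq:LW}, which says that $F_\theta^{s^*}$ and $\bar F_\theta^{s^*}$ are
concave on $J(F_\theta)$. By continuity and monotonicity, $X\in\PP_{s^*}(d)$.
Theorems~\ref{thm:bound} and~\ref{thm:char} give the inequality and the necessity of the
condition for equality.

If $X$ is symmetric and the second supremum is $1-s^*<1$, then each
$\bar F_\theta^{s^*}$ is concave on the right half of $J(F_\theta)$. This is the
hypothesis of Proposition~\ref{prop:sym}, so the proof of Theorem~\ref{thm:bound}(ii)
applies. Equality for $Y_N$ and $X_N$ follows from \eqref{eq:LW}.
\end{proof}

\section{Questions and further problems}
\label{sec:further}

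\begin{question}
{\sl What is $s_d^*$ when $d+1$ is not a square?}
Corollary~\ref{cor:index} determines $1/s_d^*$ only up to an error less than one. The
first open case is $d=4$, where Example~\ref{ex:sphere} and Theorem~\ref{thm:bound} give
$\sqrt5-1\le1/s_4^*\le3/2$.
\end{question}

\begin{question}
{\sl Which symmetric laws are extremal?}
There is a second construction when $N+1=2m$ is even. Let $J$ be an antiunitary map of
$\CC^{2m}$ with $J^2=-I$. The vector $Y_N-JY_NJ^{-1}$ is a linear image of $Y_N$ with a
symmetric law. It spans the Hermitian matrices that anticommute with $J$, a space of
dimension $m(2m+1)=(N+1)(N+2)/2$. We do not know whether this construction and
Example~\ref{ex:planes} give all cases of equality in Theorem~\ref{thm:bound}(ii).
\end{question}

\begin{question}
{\sl Is there a quantitative form of Theorem~\ref{thm:char}?}
If $N$ is an integer, $d=N(N+2)$ and $X\in\PP_{t^*}(d)$ with $t^*$ slightly below $1/N$,
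one would like a rate for the distance from the law of $X$ to the nearest affine image
of the law of $Y_N$.
\end{question}

\section{Appendix: proof of Theorem~\ref{thm:density}}
\label{sec:appendix}

We smooth $X$ at a random scale, spread over so many orders of magnitude that no single
order carries much weight.

After an affine map (a linear one if $X$ is symmetric), the convex hull of the support
of $X$ lies between the centered balls of radii $2$ and $K$, for some $K\ge2$. Let $W$
be spherically symmetric with a $C^\infty$ density supported in the unit ball. Let
$P(\epsilon\le u)=(u/\epsilon_0)^\eta$ for $0\le u\le\epsilon_0$. With $X,W,\epsilon$
independent, put
$$
X'\equiv(1-\epsilon)X+\epsilon W .
$$
This vector has a density, and it is symmetric if $X$ is. Fix $\delta\in(0,1)$ with
\begin{equation}
\label{eq:delta}
(1-s^*+2\delta)(1+\delta)\le(1-t^*)(1-\delta)^2 .
\end{equation}
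We will choose a large $M\ge8K$, then a small $\eta>0$, and then a small
$\epsilon_0\le\min\{1/(2M),\eta/N\}$. None of these choices will depend on the direction.

Fix a unit vector $\theta$. Let $F,f$ belong to $Z\equiv\ip{\theta}{X}$, with $f=0$
outside $J(F)=(a,b)$, and let $G,g$ belong to $\ip{\theta}{X'}$. Note that $-a$ and $b$
lie in $[2,K]$, and that $G$ is continuous and carried by $[a,b]$. It suffices to show
that $g$ is positive and continuously differentiable on $(a,b)$, with
\begin{equation}
\label{eq:goal}
-g'\,\bar G\le(1-t^*)\,g^2 .
\end{equation}
Indeed, $\bar G^{t^*}$ is then concave on $(-\infty,b)$, and the condition on $G^{t^*}$
follows on replacing $\theta$ by $-\theta$.

The variable $w\equiv\ip{\theta}{W}$ has a smooth density $k$, supported in $[-1,1]$ and
independent of $\theta$. Given $\epsilon=u$, the variable $\ip{\theta}{X'}$ has survival
function and smooth density
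$$
\bar F_u(z)=E\bar F(z_u),\qquad f_u(z)=\frac{Ef(z_u)}{1-u},\qquad\text{where }
z_u\equiv z+\frac{u(z-w)}{1-u}.
$$
Putting the derivative on $k$ gives
\begin{equation}
\label{eq:kernel}
|f_u'(z)|\le2\|k'\|_1\,u^{-1}\sup_{|w|\le1}f(z_u).
\end{equation}
For $z\in(a,b)$ let $h\equiv\min\{z-a,b-z\}$. Concavity of $F^{s^*}$ and $\bar F^{s^*}$
gives, at $z$,
\begin{equation}
\label{eq:basic}
\frac fF\le\frac N{z-a},\quad \frac f{\bar F}\le\frac N{b-z},\quad
F\ge\Bigl(\frac{z-a}{b-a}\Bigr)^N,\quad \bar F\ge\Bigl(\frac{b-z}{b-a}\Bigr)^N .
\end{equation}
With \eqref{eq:LW}, this bounds $|(\log\bar F)'|$ and $|(\log f)'|$ by $N/h$. We
distinguish three ranges of $u\in(0,\epsilon_0]$. Functions without an argument are
evaluated at $z$.

\medskip\noindent
{\bf Case 1: $u\le h/M$.}
Here $|z_u-z|\le4Kh/M\le h/2$. So $\log f$ and $\log\bar F$ change by at most $8KN/M$
between $z$ and $z_u$. Using \eqref{eq:LW} and $u\le1/(2M)$, we can fix $M$ so large that
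$$
f_u\ge(1-\delta)f,\qquad \bar F_u\le(1+\delta)\bar F,\qquad
-f_u'\le(1-s^*+\delta)f^2/\bar F .
$$

\medskip\noindent
{\bf Case 2: $u\ge h$.}
The smooth function $f_u$ is supported in $[a+u,b-u]$. Hence $f_u=f_u'=0$ at $z$.

\medskip\noindent
{\bf Case 3: $h/M<u<h$.}
We claim that $-f_u'\le Cf^2/\bar F$, where $C$ depends only on $M,K,N$ and $k$. Here
$h<M\epsilon_0\le1/2$, so $|z|>1$. Thus $z_u$ has the sign of $z$, and $|z_u|\ge|z|$. Now
$f/F^{1-s^*}$ is non-increasing on $(a,\infty)$ and $f/\bar F^{1-s^*}$ is non-decreasing
on $(-\infty,b)$. Also $F(0),\bar F(0)\ge K^{-N}$ by \eqref{eq:basic}. It follows that
$f(x)\le K^Nf(z)$ for every $x$ of the sign of $z$ with $|x|\ge|z|$.

If $z>0$, then $\bar F\le K^Nhf\le K^NMuf$, and the claim follows from
\eqref{eq:kernel}. If $z<0$, we use the monotonicity of $f/\bar F^{1-s^*}$ once more. It
gives $f'\ge-f^2/\bar F$ on $(-\infty,b)$ in the sense of distributions, and so
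$$
-f_u'\le4E\bigl[f^2(z_u)/\bar F(z_u)\bigr]\le4K^{2N}f^2/\bar F .
$$

\medskip\noindent
{\bf Averaging over $\epsilon$.}
On compact subsets of $(a,b)$ the functions $f_u$ and $f_u'$ are bounded uniformly in
$u$. This follows from the local Lipschitz property of $f$ for small $u$, and from
\eqref{eq:kernel} and the boundedness of $f$ otherwise. So $g=Ef_\epsilon$ is
continuously differentiable there, with $g'=Ef_\epsilon'$.

Put $q\equiv P(\epsilon\le h/M)>0$, and note that $P(\epsilon<h)\le M^\eta q$. Choose
$\eta$ with $C(M^\eta-1)\le\delta$ and $(2M)^\eta<1+\delta$. The three cases give
$$
g\ge(1-\delta)\,qf>0,\qquad -g'\le(1-s^*+2\delta)\,qf^2/\bar F .
$$
By \eqref{eq:delta}, inequality \eqref{eq:goal} therefore holds wherever
\begin{equation}
\label{eq:tail}
\bar G\le(1+\delta)\,q\bar F .
\end{equation}

If $h\ge M\epsilon_0$, then $q=1$ and \eqref{eq:tail} follows from Case 1. If
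$b-z<M\epsilon_0$, then $\bar F_u\le\bar F$ for all $u$, and $\bar F_u=0$ for $u\ge h$.
So $\bar G\le M^\eta q\bar F$, which gives \eqref{eq:tail}. If
$\epsilon_0/2\le z-a<M\epsilon_0$, then $q\ge(2M)^{-\eta}$, and
$\bar F\ge(1-M\epsilon_0)^N$ by \eqref{eq:basic}. We take $\epsilon_0$ so small that the
right side of \eqref{eq:tail} is then at least $1$.

It remains to consider $z=a+h$ with $h<\epsilon_0/2$. Given $Z=x$ and $w$, the value $z$
is reached only if $x\le z$. It is then reached at
$\epsilon=(z-x)/(w-x)\le2h<\epsilon_0$. Substituting $x=a+hv$, we obtain
$$
g(a+h)=\eta\epsilon_0^{-\eta}\int_0^1
h^\eta f(a+hv)\,E\bigl[(w-a-hv)^{-\eta}\bigr]\,(1-v)^{\eta-1}\,dv .
$$
On $(a,z)$ we have $(\log f)'\ge-N$ by \eqref{eq:LW} and \eqref{eq:basic}, while
$\eta/h\ge N$. Thus $h^\eta f(a+hv)$ is non-decreasing in $h$, and so is the expectation.
Hence $g'\ge0$, and \eqref{eq:goal} holds in this range as well. \hfill$\Box$

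\end{document}
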